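# SHARP DIVERGENCE BOUNDS FOR AN EXPLICIT SCHEME FOR REGULARIZED MULTIVALUED NONCONVEX EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the scope of the explicit auxiliary principle scheme, with fixed step size $\rho$, studied in [Ansari, Q.H., Balooee, J., Petruşel, A.: Some remarks on regularized multivalued nonconvex equilibrium problems. Miskolc Math. Notes 18, 573–593 (2017)]. The convergence theorem given there for partially $(\alpha,2\gamma)$-mixed relaxed and strongly $g$-monotone bifunctions requires $\rho<1/(2\alpha)$. We show that its exact range is $\rho<2/\alpha$, and that in this range the scheme cannot leave its starting point. For larger $\rho$, every nonconstant run grows exponentially, and the least possible exponent in Hilbert space has order $(\rho\alpha)^{-2}$. If the bifunction is only $2\gamma$-strongly $g$-monotone, every nonconstant run obeys a law of the iterated logarithm: the diameter of $\{g(u_0),\dots,g(u_n)\}$ is infinitely often at least of order $(n\log\log n)^{1/4}$. In infinite dimension, both this order and the constant in our bound are optimal.

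*2010 Mathematics Subject Classification:* 47H05; 47J20; 47J25; 49J40; 60G42; 65K15

*Keywords:* regularized multivalued nonconvex equilibrium problems, auxiliary principle technique, prox-regularity, lower bounds, law of the iterated logarithm

## 1. INTRODUCTION

Equilibrium problems provide a common language for optimization, variational inequalities and noncooperative games. One of the standard tools for solving them is the auxiliary principle technique, which replaces the given problem by a sequence of simpler ones, see, for example, [4, 8]. The classical theory requires a convex feasible set. Uniformly prox-regular sets [10] form a larger class, in which the lack of convexity is controlled by a quadratic term.

Noor [9] added such a term to a multivalued equilibrium problem and proposed iterative schemes for the resulting regularized problem. Ansari, Balooee and Petruşel [2] found errors in his analysis and formulated corrected schemes. For their explicit scheme, they stated finite dimensional convergence theorems under pseudomonotonicity, and under partially $(\alpha,2\gamma)$-mixed relaxed and strong $g$-monotonicity with step size $\rho<1/(2\alpha)$. Assumptions of the same two kinds were later used for mixed problems in [1]. We know of no larger step size range for the scheme of [2], and of no lower bound for it.

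The purpose of this paper is to find out how far the results of [2] on this scheme can be improved. Under the mixed assumption, the step size range can be enlarged by a factor of exactly four, but all runs in that range are constant (Theorem 2). No other fixed step size helps. Under pseudomonotonicity and the continuity assumptions of [2], every convergent run is constant (Theorem 3).

We then determine how fast the nonconstant runs must escape. It turns out that stronger monotonicity forces faster divergence.

- Under pseudomonotonicity, the escape can be arbitrarily slow (Example 1).
- Under $2\gamma$-strong $g$-monotonicity, the diameter of $\{g(u_0),\dots,g(u_n)\}$ is at least of order $n^{1/4}$ for all large $n$, and at least of order $(n\log\log n)^{1/4}$ infinitely often (Theorem 4). The second bound, including its constant, is optimal in infinite dimension when $g$ may be any homeomorphism (Theorem 5). In finite dimension with $g$ the identity, the optimal order is $n$ (Proposition 2).
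- Under the mixed assumption, the escape is exponential. The least possible exponent in Hilbert space has order $(\rho\alpha)^{-2}$ (Theorems 6 and 7).

The lower bounds come from running a random walk on pairs of iterates. Random walks were used to obtain upper bounds for the Krasnosel'skiĭ–Mann iteration by Baillon and Bruck [3] and by Cominetti, Soto and Vaisman [5]. Our basic inequality (3.8) resembles, with time reversed, the inequality defining the nonspreading mappings of Kohsaka and Takahashi [7]. The construction in Theorem 5 uses the method of mixtures of Robbins and Siegmund [11].

## 2. NOTATIONS AND PRELIMINARIES

In what follows, $\mathcal H$ is a real Hilbert space, $I$ is its identity map, and $C(\mathcal H)$ is the family of its nonempty compact subsets, equipped with the Hausdorff metric $M$.

**Definition 1** (see [10]). Let $r\in(0,+\infty]$. A nonempty closed set $K\subseteq\mathcal H$ is *uniformly $r$-prox-regular* if
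$$\langle \xi,x-\bar x\rangle\le \frac1{2r}\|x-\bar x\|^2$$
for all $x,\bar x\in K$ and every unit proximal normal $\xi$ to $K$ at $\bar x$.

Closed convex sets have this property for every $r$. It also holds for a set whose points are at mutual distances at least $2r$, and for the union of two parallel closed hyperplanes at distance $2r$.

We fix such a set $K$ and put $\gamma=1/(2r)$. Let $T:K\to C(\mathcal H)$, $g:K\to K$ and $F:\mathcal H\times\mathcal H\to\mathbb R$ be given, and write
$$\varphi(x,w;y)=F(w,g(y))+\gamma\|g(y)-g(x)\|^2 .$$

**Definition 2** ([2, Definitions 7 and 8]). With respect to $T$, the bifunction $F$ is said to be

(a) *$g$-pseudomonotone with constant $\gamma$* if
$$\varphi(x,w;y)\ge0\ \Longrightarrow\ \varphi(y,w';x)\le0; \tag{P}$$

(b) *$2\gamma$-strongly $g$-monotone* if
$$F(w,g(y))+F(w',g(x))\le-2\gamma\|g(x)-g(y)\|^2; \tag{S}$$

(c) *partially $(\alpha,2\gamma)$-mixed relaxed and strongly $g$-monotone of type (I)*, where $\alpha>0$, if
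$$F(w,g(y))+F(w',g(z))\le\alpha\|z-x\|^2-2\gamma\|g(z)-g(y)\|^2. \tag{R}$$

Each condition is required for all $x,y,z\in K$, $w\in T(x)$ and $w'\in T(y)$.

Condition (S) says that $\varphi(x,w;y)+\varphi(y,w';x)\le0$. Hence (R) implies (S), and (S) implies (P).

We also need some facts about the simple symmetric random walk, see [6, Chapters III and VII]. Let $S_t$ be such a walk started at $0$. Let $X_t$ be one started at an integer $x\ge1$, and let $\tau_0$ be its first visit to $0$. The reflection principle gives, for $z,m\ge1$,
$$\mathbb P_x(X_m=z,\ \tau_0>m)=\mathbb P(S_m=z-x)-\mathbb P(S_m=z+x), \tag{2.1}$$
$$\mathbb P_x(\tau_0>m)=\mathbb P(-x<S_m\le x)\le x/\sqrt m. \tag{2.2}$$
Moreover, if $y/\sqrt m\to\infty$ and $y=o(m^{2/3})$, then
$$\log\mathbb P(S_m\ge y)\sim-y^2/(2m). \tag{2.3}$$

The next lemma follows the block argument in the proof of Khinchin's law of the iterated logarithm.

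**Lemma 1.** *Let $0<b<1$, $R_0>1$ and $R(t)=R_0+b\sqrt{2t\log\log(t+3)}$. Let $X_0=1$, and let $\tau$ be the first time $t$ at which $X_t=0$ or $X_t\ge R(t)$. Then*
$$\liminf_{N\to\infty}R(N)\,\mathbb P(\tau>N)=0.$$

*Proof.* For $y>0$, formula (2.1) yields
$$\begin{aligned}
\mathbb E_x[X_m;\,X_m\ge y,\ \tau_0>m]&=\mathbb E[S_m+x;\,S_m\ge y-x]-\mathbb E[S_m-x;\,S_m\ge y+x]\\
&\ge\mathbb E[S_m+x;\,S_m\ge y]-\mathbb E[S_m;\,S_m\ge y]\\
&=x\,\mathbb P(S_m\ge y).
\end{aligned}$$
Since $\mathbb E_x[X_m;\tau_0>m]=x$, we obtain
$$\mathbb E_x[X_m;\,X_m<y,\ \tau_0>m]\le x\big(1-\mathbb P(S_m\ge y)\big). \tag{2.4}$$

Choose an integer $B\ge2$ and a number $\beta$ with $b^2B/(B-1)<\beta<1$. Put $t_k=B^k$ and $e_k=\mathbb E[X_{t_k};\tau>t_k]$. For $m=t_{k+1}-t_k$ and $y=R(t_{k+1})$, relation (2.3) gives $\mathbb P(S_m\ge y)\ge k^{-\beta}$ for large $k$. By (2.4) and the Markov property, $e_{k+1}\le(1-k^{-\beta})e_k$ for large $k$. Thus $e_k=O(\exp(-k^{1-\beta}))$.

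Finally, (2.2) gives $\mathbb P(\tau>2t_k)\le e_k/\sqrt{t_k}$, while $R(2t_k)=O(\sqrt{t_k\log k})$. The product tends to zero. ∎

## 3. REGULARIZED MULTIVALUED NONCONVEX EQUILIBRIUM PROBLEMS

The problem studied in [2], abbreviated RMNEP, asks for $u\in K$ and $\nu\in T(u)$ such that
$$F(\nu,g(v))+\gamma\|g(v)-g(u)\|^2\ge0,\qquad\forall v\in K. \tag{3.1}$$
The following method was proposed for it.

**Algorithm 1** ([2, Algorithm 4]). Fix $\rho>0$. Starting from $u_0\in K$ and $\eta_0\in T(u_0)$, choose $u_{n+1}\in K$ and $\eta_{n+1}\in T(u_{n+1})$ such that
$$\rho F(\eta_n,g(v))+\langle u_{n+1}-u_n,v-u_{n+1}\rangle+\rho\gamma\|g(v)-g(u_{n+1})\|^2\ge0,\quad\forall v\in K, \tag{3.2}$$
$$\|\eta_{n+1}-\eta_n\|\le M(T(u_{n+1}),T(u_n)). \tag{3.3}$$

By a *run* we mean an infinite sequence $(u_n,\eta_n)_{n\ge0}$ generated in this way. If $u_{n+1}=u_n$, then $\eta_{n+1}=\eta_n$ and $(u_n,\eta_n)$ solves (3.1). Conversely, a finite sequence that ends at a solution can be continued as a run by repeating its last term.

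**Theorem 1** ([2, Theorem 5]). *Suppose that $\dim\mathcal H<\infty$, $g$ is continuous and surjective, $T$ is Lipschitz continuous for the metric $M$, and $F$ is continuous in its first argument and satisfies (R). If (3.1) is solvable and $\rho<1/(2\alpha)$, then every run converges to a solution of (3.1).*

Here the pair of constants $(\alpha,2\gamma)$ is the one used in the proof of [2, Proposition 2].

To analyze the algorithm, we introduce
$$Q(x,y)=2\rho\gamma\|g(x)-g(y)\|^2-\|x-y\|^2 .$$
This function is symmetric and vanishes on the diagonal, but it may take both signs. For a sequence $\{u_n\}$, put
$$G_{ij}=2\rho\gamma\|g(u_i)-g(u_j)\|^2,\quad U_{ij}=\|u_i-u_j\|^2,\quad q_{ij}=G_{ij}-U_{ij},\quad\sigma_n=U_{n,n+1}.$$
Since $2\langle u_{n+1}-u_n,v-u_{n+1}\rangle=\|v-u_n\|^2-\|v-u_{n+1}\|^2-\sigma_n$, inequality (3.2) is equivalent to
$$2\rho\,\varphi(u_n,\eta_n;v)\ge\ell_n(v):=Q(u_n,v)-Q(u_{n+1},v)+\sigma_n,\qquad\forall v\in K. \tag{3.4}$$

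All our lower bounds are derived from the next proposition.

**Proposition 1.** *Consider a run, and let $i,j,n\ge0$.*

(a) *If (P) holds, then*
$$q_{i+1,j}\ge q_{ij}+\sigma_i\quad\text{or}\quad q_{i,j+1}\ge q_{ij}+\sigma_j. \tag{3.5}$$
*In particular,*
$$q_{n,n+1}\ge\sigma_n,\quad\text{that is,}\quad G_{n,n+1}\ge2\sigma_n. \tag{3.6}$$
*Moreover, every solution $(u_*,\nu)$ of (3.1) satisfies*
$$Q(u_{n+1},u_*)\ge Q(u_n,u_*)+\sigma_n. \tag{3.7}$$

(b) *If (S) holds, then*
$$q_{i+1,j}+q_{i,j+1}\ge2q_{ij}+\sigma_i+\sigma_j. \tag{3.8}$$

(c) *If (R) holds and $A=2\rho\alpha$, then*
$$G_{j,i+1}\le G_{j+1,i+1}+U_{ji}-U_{j+1,i+1}+(A-1)\sigma_i-\sigma_j. \tag{3.9}$$
*In particular,*
$$G_{n,n+1}\le(A-2)\sigma_n. \tag{3.10}$$

*Proof.* (a) By (3.4) and (P), the numbers $\ell_i(u_j)$ and $\ell_j(u_i)$ cannot both be positive. This is (3.5), and the case $i=j=n$ is (3.6). Since $\varphi(u_*,\nu;u_n)\ge0$, we also have $\ell_n(u_*)\le0$, which is (3.7).

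(b) By (3.4) and (S), $\ell_i(u_j)+\ell_j(u_i)\le0$.

(c) From (3.2) we get
$$2\rho F(\eta_i,g(u_j))\ge-G_{j,i+1}-U_{ji}+U_{j,i+1}+\sigma_i,$$
$$2\rho F(\eta_j,g(u_{i+1}))\ge-G_{j+1,i+1}-U_{j,i+1}+U_{j+1,i+1}+\sigma_j.$$
By (R) with $(x,y,z)=(u_i,u_j,u_{i+1})$, the sum of the left sides is at most $A\sigma_i-2G_{j,i+1}$. This gives (3.9), and the case $i=j=n$ is (3.10). ∎

When $\gamma=0$, inequality (3.6) shows that under (P) all runs are constant. We therefore assume from now on that $\gamma>0$.

**Example 1.** Let $\mathcal H=\mathbb R$, $g=I$, $T(u)=\{u\}$ and $\rho=\gamma=1$. For a continuous function $s$ with $s(0)=0$, put
$$F(w,v)=s(w)(v-w)-(v-w)^2.$$
Then $\varphi(w,w;v)=s(w)(v-w)$, so $0$ solves (3.1) whenever $0\in K$. Substitution shows that $u_{n+1}=u_n+s(u_n)$ satisfies (3.2) with equality.

(i) Let $K=\mathbb R$ and $ws(w)>0$ for $w\ne0$. Then (P) holds. Every strictly increasing positive sequence tending to infinity is a run for a suitable $s$ of this kind.

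(ii) Let $K=\mathbb R$ and $s(w)=\min\{w,1\}$. Then (S) holds, and $u_n=n+1$ is a run.

(iii) Let $K=\{0,1,3,9,\dots\}$, which is uniformly $\frac12$-prox-regular, and let $s(w)=2w$. Then $u_n=3^n$ is a run. For $x,y,z\in K$,
$$2(z-x)^2-2(z-y)^2-F(x,y)-F(y,z)=(z-x)(z-3x)+2(x-y)^2\ge0,$$
because no point of $K$ lies strictly between $x$ and $3x$. Thus (R) holds with $\alpha=2$.

We can now give the exact range of validity of Theorem 1.

**Theorem 2.** *Let $\alpha,\rho>0$.*

(a) *If (R) holds and $\rho<2/\alpha$, then the first step of Algorithm 1 can be performed only when $(u_0,\eta_0)$ already solves (3.1), and every run is constant.*

(b) *If $\rho\ge2/\alpha$, then there are data in $\mathcal H=\mathbb R$ that satisfy all the assumptions of Theorem 1 except the bound on $\rho$, and that admit a run with $u_n\to\infty$.*

*Proof.* (a) The proofs of (3.6) and (3.10) use only the step from $u_n$ to $u_{n+1}$. Together they give $2\sigma_n\le(2\rho\alpha-2)\sigma_n$, so $\sigma_n=0$.

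(b) In Example 1(iii), replace $K$ by $\rho K$ and $F$ by $F/\rho$. Then $r=\rho/2$ and $\gamma=1/\rho$. Condition (R) holds with the constant $2/\rho\le\alpha$, and $u_n=3^n\rho$ is a run with step size $\rho$. ∎

One might hope that a larger step size is useful for particular data. The next theorem excludes this.

**Theorem 3.** *Suppose that $g$ is continuous, $T$ is Lipschitz continuous for $M$, and $F$ is continuous in its first argument and satisfies (P). For any $\rho>0$, every run for which $\{u_n\}$ is relatively compact is constant. This applies to every convergent run and, in finite dimension, to every bounded run.*

*Proof.* By (3.5), there is a path $(i_t,j_t)$ that starts at $(0,0)$, increases one coordinate by one at each step, and satisfies
$$q_{i_t,j_t}\ge\sum_{k<i_t}\sigma_k+\sum_{k<j_t}\sigma_k. \tag{3.11}$$
By symmetry, we may assume that $j_t\to\infty$. The numbers $q_{ij}$ are bounded, so $\sum_k\sigma_k<\infty$.

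Pass to a subsequence of times along which $u_{j_t}\to u_*\in K$. The distance from $\eta_{j_t}$ to the compact set $T(u_*)$ tends to zero, so we may also assume that $\eta_{j_t}\to\nu\in T(u_*)$. Taking limits in (3.2) shows that $(u_*,\nu)$ solves (3.1).

By (3.7), the sequence $Q(u_n,u_*)$ is nondecreasing. It has a subsequence tending to zero, so all its terms are nonpositive. Uniform continuity of $Q$ on compact sets gives $q_{i_t,j_t}-Q(u_{i_t},u_*)\to0$ along our subsequence. Now (3.11) yields $\sum_k\sigma_k\le0$. ∎

*Remark 1.* As printed, Algorithm 2 of [2] coincides with Algorithm 1 above. Example 1 is therefore a counterexample to [2, Proposition 1 and Theorem 3] as stated. Their proofs use $g(u_n)$ in place of $g(u_{n+1})$ in (3.2). With that change, the choice $v=u_n$ and (P) give $\sigma_n\le\rho F(\eta_n,g(u_n))\le0$, so all runs are again constant.

Our results do not concern the implicit scheme with $\eta_{n+1}$ in place of $\eta_n$. Nor do they concern the classical auxiliary principle [4, 8], which compares the values of the bifunction at $v$ and at the new iterate.

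## 4. A LAW OF THE ITERATED LOGARITHM

For a run, let
$$D_n=\operatorname{diam}\{g(u_0),\dots,g(u_n)\}.$$
The following bounds require neither continuity of the data nor solvability of (3.1).

**Theorem 4.** *Let $F$ satisfy (S), let $\rho>0$, and consider a run with $u_{k+1}\neq u_k$ for some $k$. Then $q_{k,k+1}>0$,*
$$D_{k+n+1}^2\ge\frac{q_{k,k+1}}{2\rho\gamma}\sqrt n,\qquad\forall n\ge1, \tag{4.1}$$
*and*
$$\limsup_{n\to\infty}\frac{D_n^2}{\sqrt{n\log\log n}}\ge\frac{q_{k,k+1}}{\rho\gamma}. \tag{4.2}$$

*Proof.* After discarding the first $k$ terms, we may assume that $k=0$. By (3.6), $q:=q_{01}>0$.

Start a random path $(I_t,J_t)$ at $(0,1)$. At each step, increase by one a coordinate chosen by a fair coin. Then $X_t=J_t-I_t$ is a simple symmetric random walk started at $1$. By (3.8), $Y_t=q_{I_t,J_t}$ is a submartingale. It vanishes when $X_t=0$. Whenever $X_t\ge0$, we have
$$Y_t\le2\rho\gamma D_{J_t}^2,\qquad J_t=\tfrac12(t+1+X_t)\le t+1. \tag{4.3}$$
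Optional stopping at $\min\{\tau_0,n\}$ and (2.2) give $q\le2\rho\gamma D_{n+1}^2/\sqrt n$. This is (4.1).

Suppose that (4.2) fails. Then there is $b_0\in(0,1)$ such that
$$2\rho\gamma D_n^2\le2b_0q\sqrt{n\log\log n}$$
for all large $n$. Choose $b,c\in(0,1)$ with $bc>b_0$. For large $t$, (4.3) gives
$$Y_t\le cq\,b\sqrt{2t\log\log t}\quad\text{if }0\le X_t\le t^{2/3},\qquad Y_t\le cqX_t\quad\text{if }X_t>t^{2/3}.$$
At the remaining finitely many times, $Y_t$ takes only finitely many values. Hence, for the function $R$ of Lemma 1 with $R_0$ sufficiently large,
$$Y_t\le cq\max\{X_t,R(t)\}\qquad\text{whenever }X_t\ge0.$$

Let $\tau$ be the stopping time of that lemma. The submartingale $Z_t=Y_t-cqX_t$ satisfies $Z_\tau\le0$ on $\{\tau<\infty\}$, and $Z_t\le cqR(t)$ for $t<\tau$. Therefore, for every $N$,
$$(1-c)q=Z_0\le\mathbb E Z_{\min\{\tau,N\}}\le cq\,R(N)\,\mathbb P(\tau>N).$$
This contradicts Lemma 1. ∎

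To prove that (4.2) is optimal, we first show that (3.7) and (3.8) suffice to produce a run.

**Lemma 2.** *Let $g$ be a homeomorphism of $\mathcal H$ with $g(K)=K$, and let $T(u)=\{u\}$. Suppose that the distinct points $u_*,u_0,u_1,\ldots\in K$ satisfy (3.7), (3.8) and $\|u_n\|\to\infty$. Then there is a continuous bifunction $F$ satisfying (S) for which $(u_*,u_*)$ solves (3.1) and $(u_n,u_n)_{n\ge0}$ is a run.*

*Proof.* Define $\ell_n$ on $\mathcal H$ as in (3.4), and put $\ell_*=0$. The assumptions say that
$$\ell_a(u_b)+\ell_b(u_a)\le0,\qquad\forall a,b\in\{*,0,1,\dots\}.$$
Choose continuous functions $\chi_a\ge0$, with a locally finite family of supports, such that $\chi_a(u_a)=1$ and $\chi_a(u_b)=0$ for $b\ne a$. The function
$$\psi(x,y)=\sum_a\big[\chi_a(x)\ell_a(y)-\chi_a(y)\ell_a(x)\big]+\frac12\sum_{a,b}\chi_a(x)\chi_b(y)\big[\ell_b(u_a)-\ell_a(u_b)\big]$$
is continuous and antisymmetric. Moreover,
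$$\psi(u_a,y)=\ell_a(y)-\frac12\sum_b\chi_b(y)\big[\ell_a(u_b)+\ell_b(u_a)\big]\ge\ell_a(y).$$
Put
$$F(x,y)=\frac1{2\rho}\psi(x,g^{-1}(y))-\gamma\|y-g(x)\|^2.$$
Then $2\rho\varphi(x,x;v)=\psi(x,v)$. This gives (S), (3.4), and (3.1) at $u_*$. Condition (3.3) is automatic. ∎

**Theorem 5.** *Let $\rho,r\in(0,\infty)$ and $\Lambda>1$. In a separable infinite dimensional Hilbert space, there are a uniformly $r$-prox-regular set $K$, a homeomorphism $g$ of $K$, and a continuous bifunction $F$ satisfying (S) for $T(u)=\{u\}$, such that (3.1) is solvable and some run with $u_1\ne u_0$ satisfies*
$$\limsup_{n\to\infty}\frac{D_n^2}{\sqrt{n\log\log n}}\le\Lambda\,\frac{q_{01}}{\rho\gamma}.$$

*Proof.* Fix $\varepsilon\in(0,\frac14)$ with $(1+\varepsilon)^2\le\Lambda(1-2\varepsilon)$, and put $a=1+\varepsilon$. We construct an array of numbers, realize it by squared distances, and then apply Lemma 2.

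*Step 1: an array supported near the diagonal.* Let $\mu$ be the measure on $(0,\frac12)$ of total mass $\varepsilon/2$ with density proportional to $\theta^{-1}|\log\theta|^{-a}$. Define the symmetric array
$$\Gamma_{ij}=\int\big[(1-\theta)^i(1+\theta)^j+(1+\theta)^i(1-\theta)^j\big]\,d\mu(\theta).$$
Inspection of the integrand gives
$$\Gamma_{i+1,j}+\Gamma_{i,j+1}=2\Gamma_{ij},\qquad\Gamma_{j,j+1}=\Gamma_{jj}\le\Gamma_{00}=\varepsilon,$$
and $\Gamma_{i+1,j}\le\Gamma_{ij}\le\Gamma_{i,j+1}$ for $i\le j$.

Put $m_{ij}=\max\{1-\Gamma_{ij},0\}$. Then $m_{kn}$ is nonincreasing in $n$ for $n\ge k$, and
$$m_{i+1,j}+m_{i,j+1}\ge2m_{ij},\qquad m_{j,j+1}=m_{jj}\ge1-\varepsilon. \tag{4.4}$$
With $x_n=\lceil2a\sqrt{n\log\log n}\,\rceil$, we claim that
$$m_{kn}\ge\tfrac12\quad\text{if }0\le n-k\le\sqrt n-1, \tag{4.5}$$
$$m_{kn}=0\quad\text{if }n-k\ge x_n\text{ and }n\text{ is large}. \tag{4.6}$$

In (4.5), the number $x=n-k$ satisfies $x^2\le k$. The integrand of $\Gamma_{kn}$ is then at most $2e^{x\theta-k\theta^2}\le2e^{1/4}$. Hence $\Gamma_{kn}\le\varepsilon e^{1/4}<\frac12$.

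For (4.6), it suffices by monotonicity to treat $k=n-x_n$. The integrand is then at least
$$(1-\theta^2)^n(1-\theta)^{-x_n}\ge\exp(x_n\theta-n\theta^2-n\theta^4).$$
On the interval $\big[\frac{x_n}{2n},\frac{x_n}{2n}+n^{-1/2}\big]$, this is at least $e^{-2}(\log n)^{a^2}$ for large $n$. The $\mu$-measure of that interval is at least a positive constant times $(\log n)^{-a}(\log\log n)^{-1/2}$. Since $a^2>a$, we get $\Gamma_{n-x_n,n}\to\infty$, which proves (4.6).

*Step 2: the squared distances.* Let $c_k=1+\varepsilon-\varepsilon(k+1)^{-1/4}$. Then
$$1=c_0\le c_k\le a,\qquad c_k-c_{k-1}\ge\tfrac\varepsilon4(k+1)^{-5/4}\quad(k\ge1).$$
Define
$$p_{ij}=p_{ji}=\sum_{k=i}^{j-1}c_km_{kj}\quad(i\le j),\qquad V_n=p_{0n}.$$
For $i<j$, the identity $m_{j,j+1}=m_{jj}$ and the first inequality in (4.4) give
$$\begin{aligned}
p_{i+1,j}+p_{i,j+1}&=\sum_{k=i}^{j-1}\big(c_{k+1}m_{k+1,j}+c_km_{k,j+1}\big)\\
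&\ge2p_{ij}+\sum_{k=i+1}^{j}(c_k-c_{k-1})m_{kj}.
\end{aligned} \tag{4.7}$$
Keeping only the term $k=j$ in the last sum, we obtain
$$p_{i+1,j}+p_{i,j+1}-2p_{ij}\ge\tfrac\varepsilon8(j+1)^{-5/4}\qquad(i\le j). \tag{4.8}$$
The case $i=j$ is included because $p_{j,j+1}\ge1-\varepsilon$.

Next take $i=0$ and $j=n\ge1$ in (4.7). We have $p_{1n}\le V_n$. By (4.5), at least $\lfloor\sqrt n\rfloor\ge\frac12\sqrt{n+1}$ of the numbers $m_{kn}$ in the last sum are at least $\frac12$. Consequently,
$$V_{n+1}-V_n\ge\tfrac\varepsilon{16}(n+1)^{-3/4}. \tag{4.9}$$
This also holds for $n=0$, since $V_1=1-\varepsilon$. By (4.9) and (4.6),
$$\max_{i,j\le n}p_{ij}=V_n,\qquad\limsup_{n\to\infty}\frac{V_n}{\sqrt{n\log\log n}}\le2a^2. \tag{4.10}$$

*Step 3: embedding in Hilbert space.* Equip $\Omega=\{-1,0,1,\dots\}\times(0,\infty)$ with the product of counting measure and Lebesgue measure. Let
$$E_n=\big(\{-1\}\times(0,V_n)\big)\cup\bigcup_{0\le k<n}\big(\{k\}\times(0,c_km_{kn})\big).$$
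For $i<j$, the symmetric difference of $E_i$ and $E_j$ has measure
$$V_j-V_i+\sum_{k<i}c_k(m_{ki}-m_{kj})+p_{ij}=2p_{ij}.$$
Thus the vectors $h_n=2^{-1/2}\mathbf 1_{E_n}\in L^2(\Omega)$ satisfy $h_0=0$ and $\|h_i-h_j\|^2=p_{ij}$.

*Step 4: the equilibrium problem.* For a small $\delta\in(0,\varepsilon)$, put $s_n=\delta/(n+1)$ and $t_n=\sum_{k<n}s_k$. Since $t_n\to\infty$, linear interpolation gives a continuous map $h:\mathbb R\to L^2(\Omega)$ with $h(t_n)=h_n$ and $h(t)=0$ for $t\le0$. Let
$$\mathcal H=\mathbb R\times L^2(\Omega)\times\mathbb R,\qquad K=\mathbb R\times L^2(\Omega)\times\{0,2r\},$$
$$g(t,y,z)=\Big(\frac{t}{2\sqrt{\rho\gamma}},\ \frac{y+h(t)}{\sqrt{2\rho\gamma}},\ z\Big).$$
The map $g$ is a homeomorphism of $\mathcal H$ with $g(K)=K$. For $u_n=(t_n,0,0)$ and $u_*=(-1,0,0)$, we have
$$\sigma_n=s_n^2,\qquad q_{ij}=p_{ij}-\tfrac12(t_j-t_i)^2,\qquad Q(u_n,u_*)=V_n-\tfrac12(t_n+1)^2.$$

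For $i\le j$, inequality (3.8) now reads
$$p_{i+1,j}+p_{i,j+1}-2p_{ij}\ge\tfrac32(s_i^2+s_j^2)-(t_j-t_i)(s_i-s_j). \tag{4.11}$$
If $s_i\le10s_j$, the right side is at most $152\,\delta^2(j+1)^{-2}$. If $s_i>10s_j$, then
$$t_j-t_i\ge\delta\log\frac{j+1}{i+1}\ge2s_i,$$
and the right side is negative. Hence (4.8) implies (4.11) for all $i\le j$, provided that $\delta$ is small enough.

Inequality (3.7) reads
$$V_{n+1}-V_n\ge s_n(t_n+1)+\tfrac32s_n^2.$$
Its right side is at most an absolute constant times $\delta\log(n+2)/(n+1)$. By (4.9), it too holds for all $n$ when $\delta$ is small enough. Lemma 2 now supplies $F$.

Finally, $q_{01}=1-\varepsilon-\delta^2/2\ge1-2\varepsilon$. Also $2\rho\gamma D_n^2\le V_n+t_n^2/2$, where $t_n=O(\log n)$. The assertion follows from (4.10) and the choice of $\varepsilon$. ∎

For $g=I$ in finite dimension, the escape is much faster.

**Proposition 2.** *Let $\dim\mathcal H<\infty$ and $g=I$, and let $F$ satisfy (S). Then every nonconstant run satisfies $\liminf_{n\to\infty}\|u_n\|/n>0$.*

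*Proof.* Here $q_{ij}=\kappa U_{ij}$ with $\kappa=2\rho\gamma-1$, and $\kappa\ge1$ by (3.6). Put $x_n=u_n-u_0$ and $d_n=x_{n+1}-x_n$. Expanding (3.8) for the pair $(n,j)$ gives
$$\|x_{n+1}\|^2-\|x_n\|^2\ge2\langle x_n,d_j\rangle+2\langle d_n,x_j\rangle+\kappa^{-1}\|d_n\|^2-\|x_{j+1}\|^2.$$
The right side is at least $2\langle x_n,d_j\rangle-C_j$, where $C_j=\kappa\|x_j\|^2+\|x_{j+1}\|^2$.

Let $\Theta$ be the closure of $\{x_n/\|x_n\|:x_n\ne0\}$. For each $\theta\in\Theta$, some $j$ satisfies $\langle\theta,d_j\rangle>0$. Otherwise $\langle\theta,x_n\rangle\le0$ for all $n$, which would give $\|\theta\|^2\le0$. By compactness, there are $J$ and $c>0$ such that $\max_{j\le J}\langle\theta,d_j\rangle\ge2c$ on $\Theta$. Therefore
$$\|x_{n+1}\|^2\ge\|x_n\|^2+4c\|x_n\|-\max_{j\le J}C_j.$$
It follows that $\|x_{n+1}\|\ge\|x_n\|+c$ whenever $\|x_n\|$ exceeds a fixed level. By Theorem 4, this level is exceeded at some time. ∎

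Example 1(ii) shows that the linear order in Proposition 2 is optimal.

## 5. EXPONENTIAL DIVERGENCE UNDER MIXED MONOTONICITY

We return to condition (R), the monotonicity assumption of Theorem 1.

**Theorem 6.** *Let $F$ satisfy (R), and let $\rho>0$. Every nonconstant run satisfies*
$$\liminf_{n\to\infty}\frac1n\log\max_{k\le n}\|u_k-u_0\|\ge\frac1{16e\,(\rho\alpha)^2}.$$

*Proof.* By Theorem 2, $A=2\rho\alpha\ge4$. Put $W_N=\sum_{n<N}\sigma_n$.

We first show that $W_N\to\infty$. Suppose not, and let $\mu_k=\sup_iq_{i,i+k}$. By (3.10), the triangle inequality and the Cauchy–Schwarz inequality, for every $N$,
$$\mu_k\le A\sup_i\Big(\sum_{n=i}^{i+k-1}\sqrt{\sigma_n}\Big)^2\le A\Big(\sum_{n<N}\sqrt{\sigma_n}+\Big(k\sum_{n\ge N}\sigma_n\Big)^{1/2}\Big)^2.$$
Hence $\mu_k$ is finite and $\limsup_k\mu_k/k\le0$. On the other hand, (3.8) gives $2\mu_k\le\mu_{k-1}+\mu_{k+1}$. Since $\mu_0=0$, we get $\mu_k\ge k\mu_1$. But $\mu_1>0$ by (3.6), a contradiction.

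Next put $\Sigma_m(N)=\sum_{j<N}G_{j,j+m}$. Take $i=j+m$ in (3.9) and sum over $j<N$. The terms involving $U$ telescope, so
$$\Sigma_{m+1}(N)\le\Sigma_m(N+1)+U_{0m}+(A-1)W_{N+m}.$$
Since $\Sigma_0=0$, induction gives constants $C_m$, independent of $N$, such that
$$\Sigma_m(N)\le(A-1)mW_{N+m}+C_m. \tag{5.1}$$

Let $(I_t,J_t)$ be the random path used in Theorem 4, now started at $(0,0)$. Put $L=\lceil e(A-1)^2\rceil$, so that $L\le eA^2$. Iterating (3.8) gives
$$\mathbb E\,q_{j+I_L,\,j+J_L}\ge\frac12\sum_{t<L}\mathbb E\big(\sigma_{j+I_t}+\sigma_{j+J_t}\big).$$
Sum this inequality over $j<N$. The resulting right side is at least $L(W_N-W_L)$. To estimate the left side, write $k=\min\{I_L,J_L\}$ and $m=|I_L-J_L|$. Then $k+m\le L$, and (5.1) gives
$$\sum_{j<N}q_{j+I_L,\,j+J_L}\le\Sigma_m(N+k)\le(A-1)mW_{N+L}+C_m.$$
Since $\mathbb Em\le\sqrt L$, we arrive at
$$L(W_N-W_L)\le(A-1)\sqrt L\,W_{N+L}+\max_{m\le L}C_m.$$

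As $W_N\to\infty$, it follows that
$$\liminf_{N\to\infty}\frac{W_{N+L}}{W_N}\ge\frac{\sqrt L}{A-1}\ge\sqrt e.$$
Hence $\liminf_NN^{-1}\log W_N\ge1/(2L)\ge1/(2eA^2)$. The estimate $W_n\le4n\max_{k\le n}\|u_k-u_0\|^2$ completes the proof. ∎

Our last result shows that the order $(\rho\alpha)^{-2}$ cannot be improved in Hilbert space.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Whenever $\rho\alpha\ge2$, there is a solvable problem (3.1) in a separable Hilbert space, with $g=I$, $T(u)=\{u\}$ and a continuous $F$ satisfying (R), that has a nonconstant run with*
$$\lim_{n\to\infty}\frac1n\log\|u_n\|\le\frac C{(\rho\alpha)^2}.$$

*Proof.* For $\rho\alpha$ in a bounded range, the example in Theorem 2(b) suffices. We may therefore assume that $\rho\alpha$ is large.

Fix a smooth function $\phi$ supported in $[0,1]$, with norm one in $\mathcal H=L^2(\mathbb R)$. Let $\omega(y)=\|\phi-\phi(\cdot-y)\|^2$. This function is smooth and even, is positive for $y\ne0$, equals $2$ for $|y|\ge1$, and has $\omega''(0)>0$. Thus $\omega(y)$ is comparable to $\min\{y^2,1\}$, and we can fix $\beta>0$ with $\inf(\omega''+2\beta\omega)>0$.

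For small $\varepsilon>0$, put
$$\lambda=1+\beta\varepsilon^2,\qquad u_n=\lambda^n\phi(\cdot-n\varepsilon).$$
Below, $c_1,c_2,\dots$ are positive constants depending only on $\phi$ and $\beta$. We have
$$U_{ij}=(\lambda^i-\lambda^j)^2+\lambda^{i+j}\omega(\varepsilon(j-i)).$$
Consequently,
$$\sigma_n\le c_1\varepsilon^2\lambda^{2n},\qquad U_{ij}\ge c_2\varepsilon^2(\lambda^{2i}+\lambda^{2j})\quad(i\ne j). \tag{5.2}$$
Taylor's formula gives, uniformly in $y$,
$$\lambda\big(\omega(y+\varepsilon)+\omega(y-\varepsilon)\big)-2\omega(y)=\varepsilon^2\big(\omega''(y)+2\beta\omega(y)\big)+O(\varepsilon^4).$$
Hence, for small $\varepsilon$,
$$U_{i+1,j}+U_{i,j+1}-2U_{ij}\ge2\beta\varepsilon^2(\lambda^i-\lambda^j)^2+c_3\varepsilon^2\lambda^{i+j}\ge c_4\varepsilon^2(\lambda^{2i}+\lambda^{2j}).$$
Also $\|u_{n+1}\|^2-\|u_n\|^2\ge2\beta\varepsilon^2\lambda^{2n}$. By (5.2), there is $\kappa\ge1$, independent of $\varepsilon$, such that (3.7) and (3.8) hold for $Q(x,y)=\kappa\|x-y\|^2$ and $u_*=0$. This $Q$ corresponds to $g=I$ and $\gamma=(\kappa+1)/(2\rho)$.

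Let $K=\{0,u_0,u_1,\dots\}$, and write $0^+=0$ and $u_n^+=u_{n+1}$. For $x\in K$ and $v\in\mathcal H$, define
$$\ell^x(v)=\kappa\|x-v\|^2-\kappa\|x^+-v\|^2+\|x^+-x\|^2,\qquad F(x,v)=\frac{\ell^x(v)}{2\rho}-\gamma\|v-x\|^2.$$
By (5.2), the set $K$ is uniformly discrete. Tietze's theorem therefore extends $F$ continuously to $\mathcal H\times\mathcal H$. The point $0$ solves (3.1), and $\{u_n\}$ is a run by (3.4).

We now verify (R). Inequalities (3.7) and (3.8) say that $\ell^x(y)+\ell^y(x)\le0$ for $x,y\in K$. Thus, for $x,y,z\in K$,
$$F(x,y)+F(y,z)+2\gamma\|z-y\|^2\le\frac1\rho\Big\langle z-x,\ \kappa(y^+-y)+\frac{\kappa+1}2(x+z-2y)\Big\rangle. \tag{5.3}$$
The right side vanishes if $z=x$. Otherwise, put $N=\max\{\|x\|,\|z\|\}$. By (5.2), $\|z-x\|\ge c_5\varepsilon N$. A point $w\in K$ with $\|w\|>\lambda^{1/\varepsilon}N$ has support disjoint from those of $x$ and $z$, and $\lambda^{1/\varepsilon}\le2$ for small $\varepsilon$. Therefore
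$$|\langle z-x,w\rangle|\le2N\|z-x\|\le\frac{2}{c_5\varepsilon}\|z-x\|^2,\qquad\forall w\in K.$$
Applying this to $w=x,y,y^+,z$ bounds the right side of (5.3) by $c_6(\rho\varepsilon)^{-1}\|z-x\|^2$. Hence (R) holds for $\varepsilon=c_6/(\rho\alpha)$, which is small when $\rho\alpha$ is large.

Finally, multiply all the points $u_n$ by a common factor so large that the mutual distances in $K$ are at least $1/\gamma=2r$, and define $F$ by the same formulas. The inequalities (3.1), (3.2) and (R) are homogeneous of degree two, so they remain valid, and $K$ becomes uniformly $r$-prox-regular. The growth exponent of the run is $\log\lambda\le\beta c_6^2/(\rho\alpha)^2$. ∎
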